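# The Price of Accuracy in Fully Dynamic Effective Resistances

Claude

*Autonomous unpublished manuscript*

## Abstract

Durfee, Gao, Goranci and Peng maintain $(1\pm\epsilon)$-approximate effective resistances under edge insertions and deletions in $\tilde O(m^{4/5}\epsilon^{-4})$ time per operation. They ask whether $\mathrm{poly}(\log n,1/\epsilon)$ time is possible. We study how far the dependence on $\epsilon$ can be lowered, in time and in memory.

For time, we give a barrier by reduction. Update time $m^{o(1)}\epsilon^{-1+\delta}$ together with query time $m^{o(1)}\epsilon^{-2+\delta}$ would solve the light bulb problem on $M$ vectors in time $M^{2-\delta/16+o(1)}$, for every constant correlation. The reduction uses no fast matrix multiplication, and we know of no combinatorial algorithm with such a running time.

For memory, we determine the limit unconditionally. On simple unweighted $n$-vertex graphs, against an oblivious adversary and for $2/n\le\epsilon\le1/10$, it is $\tilde\Theta(n/\epsilon)$ bits. The lower bound is elementary. The new fact is that it can be attained under deletions, with polynomial time per operation, where the previous bound was $\tilde O(n/\epsilon^2)$. The construction is a linear sketch of $\tilde O(n/\epsilon)$ bits for Laplacian quadratic forms. It also approximates the minimum cut of a simple graph in one pass over a dynamic stream, in the same space.

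## 1 Introduction

Random sampling underlies most fast algorithms for electrical flows. It usually costs a factor of $\epsilon^{-2}$ for relative error $\epsilon$, and this factor can be paid more than once. The fully dynamic data structure of Durfee, Gao, Goranci and Peng [DGGP18] pays it twice: it samples $\tilde O(\epsilon^{-2})$ random walks per edge, and then keeps a sparsifier with $\tilde O(\epsilon^{-2})$ edges per terminal.

It is not clear that the factor has to be paid at all. In a static graph, the effective resistances can be stored in $\tilde O(n/\epsilon)$ bits [JS18], which is less than any spectral sparsifier needs. Yet under deletions, the smallest known representation has remained a spectral sparsifier [KLMMS17]. Known reductions for the running time [GHP18] detect the presence of a single edge, and so apply only at very high accuracy.

**Our results.** A *resistance data structure* starts from an empty graph. It supports edge insertions, edge deletions, and queries for a $(1\pm\epsilon)$-approximation of the effective resistance between two vertices. The adversary is oblivious.

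Our first result concerns time. In the *light bulb problem* [Val88] with correlation $\rho\in(0,1)$, we are given lists $X$ and $Y$, each of $M$ vectors in $\{\pm1\}^d$, where $d=\lceil\log^2M\rceil$. The vectors are uniform and independent, except that one $y^*\in Y$ is obtained from one $x^*\in X$ by flipping each coordinate independently with probability $(1-\rho)/2$. The task is to find this pair.

**Theorem 1.1.** *Let $\delta\in(0,1)$. Suppose that some resistance data structure, on simple unweighted graphs with at most $m$ edges and vertices, has*

- *expected amortized update time $m^{o(1)}\epsilon^{-1+\delta}$,*
- *expected amortized query time $m^{o(1)}\epsilon^{-2+\delta}$, and*
- *success probability $2/3$ per query.*

*Then for every constant $\rho$, the light bulb problem can be solved with probability $1-o(1)$ in expected time $M^{2-\delta/16+o(1)}$. The reduction queries one fixed pair of vertices and uses no fast matrix multiplication.*

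The point is that the exponent does not depend on $\rho$. Hashing methods take time $M^{2-O(\rho)}$ [Dub10]. The published algorithms whose exponents stay away from $2$ as $\rho\to0$ use fast matrix multiplication or similar tensor identities [Val15, KKK18, AZ23].

Theorem 1.1 is thus a barrier of the same kind as a reduction from Boolean matrix multiplication, and is not an unconditional lower bound. A data structure made of random walks and sparsifiers cannot take $m^{o(1)}\epsilon^{-1+\delta}$ time per operation without giving a new kind of light bulb algorithm.

Our second result concerns memory, and is unconditional. We count everything retained between operations, so the data structure has no separate access to the graph.

**Theorem 1.2.** *Let $2/n\le\epsilon\le1/10$, and consider simple unweighted graphs on $n$ vertices.*

1. *Every resistance data structure with success probability $2/3$ per query uses $\Omega(n/\epsilon)$ bits. With failure probability at most $n^{-3}$ per query, it uses $\Omega(n\epsilon^{-1}\log(\epsilon n))$ bits.*
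2. *There is a resistance data structure that uses $\tilde O(n/\epsilon)$ bits, takes polynomial time per operation, and answers each query correctly with high probability.*

Part 1 is a routine variant of known sketching lower bounds [ACKQWZ16, DGLLNSW25]. Part 2 shows that deletions cannot be used to raise it by more than logarithmic factors. At $\epsilon=n^{-1/2}$, for example, a sparsifier saves nothing over storing the graph, whereas $\tilde\Theta(n^{3/2})$ bits are necessary and sufficient. Part 2 does not improve the running time of [DGGP18], and does not cover multigraphs.

### 1.1 Related Works

**Dynamic effective resistances.** The bound of [DGGP18] was improved in [DGGP19], and then to $n^{2/3+o(1)}$ for constant $\epsilon$ in [CGHPS20]. For constant $\epsilon$, subpolynomial time is known on expanders [PSYZ26] and under insertions only [GKPZZ26].

Lower bounds for exact resistances follow from the online matrix-vector conjecture [GHP18]. The dependence on $\epsilon$ in the static problem was related to triangle detection in [DKS23]. Our reduction adapts G. Valiant's method of expanding vectors and then aggregating them [Val15].

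**Graph sketches.** Sketches that approximate any one quadratic form were studied in [ACKQWZ16] and brought to size $\tilde O(n/\epsilon)$ in [JS18]. They combine exact degrees with edges sampled inside expanders. The closest work to Theorem 1.2 is [DGLLNSW25], which obtains $\tilde O(n/\epsilon)$ bits for resistances and minimum cut in insertion-only streams. With deletions, the best previous bound we know of is $\tilde O(n/\epsilon^2)$ [KLMMS17].

Our sketch borrows several ideas:

- Sketching the incidence matrix comes from [AGM12].
- Recovering sampled edges from their large potential drops comes from [KLMMS17].
- Hashing the two endpoints of an edge separately appears, for instance, in [CCEHMMV16].
- The passage from quadratic forms to resistances follows [JS18, CGPSSW18].

The new ingredient is a correction term that takes the place of exact degrees and needs no decomposition of the graph.

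**Organization.** Section 2 collects the tools we cite. Section 3 states the key lemmas and derives both theorems from them. Section 4 analyzes the hard instances, and Section 5 constructs the sketch. Section 6 applies the sketch to minimum cuts.

## 2 Preliminaries

Graphs $G=(V,E)$ are simple and unweighted unless stated otherwise, and $V=[n]$. Logarithms are base two, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-c}$, for any desired constant $c$.

For a pair $e=\{i,w\}$ with $i<w$, let $\chi_e=\mathbf 1_i-\mathbf 1_w$. The Laplacian is $L=\sum_{e\in E}\chi_e\chi_e^T$. The *energy* of $x\in\mathbb R^V$ is $\|x\|_L^2=x^TLx$.

**Effective resistance.** If $s$ and $t$ are connected, then $R(s,t)=\chi_{st}^TL^\dagger\chi_{st}$, and otherwise $R(s,t)=\infty$. This equals the minimum of $\sum_e f_e^2$ over unit $s$–$t$ flows $f$. It does not increase when vertices are identified.

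**Spectral approximation.** A weighted graph is an *$\eta$-sparsifier* of $G$ if its Laplacian $\tilde L$ satisfies $(1-\eta)L\preceq\tilde L\preceq(1+\eta)L$.

**Lemma 2.1** ([KLMMS17]). *One can maintain $\tilde O(n/\eta^2)$ bits under edge insertions and deletions, from which an $\eta$-sparsifier is recovered with high probability. Updates and recovery take polynomial time.*

**Limited independence.** We use two standard results.

**Lemma 2.2** ([AMS99]). *Let $z$ be a fixed vector. From its inner products with $O(\log n)$ independent sign vectors, each with $4$-wise independent entries, one can compute a number that lies in $[\|z\|_2^2,\,2\|z\|_2^2]$ with high probability.*

**Lemma 2.3** ([BR94]). *Let $t\ge4$ be even. Let $T$ be a sum of $t$-wise independent variables in $[0,1]$, with mean $\mu$. Then*
$$\Pr[|T-\mu|\ge A]\le8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.$$
*In particular, if $A\ge\max(\mu,8t)$, then $\Pr[T\ge2A]\le8\cdot2^{-t}$.*

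## 3 Overview and Main Arguments

We begin with time. The natural approach is to encode an $N\times N$ sign matrix $S$ in a graph, enter two sign vectors $u,v$ with $O(N)$ updates, and read $u^TSv$ from one query. Reading it exactly requires $\epsilon\approx N^{-2}$, which can only show that updates cost $\epsilon^{-1/2}$. At $\epsilon=1/N$ we get the following.

**Lemma 3.1.** *Let $N\ge2$ and $S\in\{\pm1\}^{N\times N}$. There are simple graphs $G_{u,v}$, indexed by $u,v\in\{\pm1\}^N$, on a common vertex set that contains $s$ and $t$, with these properties:*

1. *Each has size $O(N^4)$ and can be built in linear time.*
2. *Any one can be changed into any other by $O(N)$ updates, found in $O(N)$ time.*
3. *A $(1\pm1/N)$-approximation of $R(s,t)$ in $G_{u,v}$ gives $u^TSv$ up to additive error $6N$.*

This error is of the same order as a typical value of $u^TSv$. The next lemma shows that such a rough estimate still tests a vector against almost $N^2$ others at once.

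**Lemma 3.2.** *Fix $\rho,\delta\in(0,1)$. Let $k\to\infty$, $d\ge\log^2k$ and $\Lambda=k^{\delta/8}$. There is an integer $N$ with $N^2=k^{1+\delta/4+o(1)}$, and there are maps $u,v:\{\pm1\}^d\to\{\pm1\}^N$ computable in time $Nk^{o(1)}$, for which the following holds.*

*From a list $X'$ of at most $k$ independent uniform vectors, we can compute in time $O(k^3)$ a random sign matrix $S$ such that $Z(y)=u(y)^TSv(y)$ satisfies:*

1. *If $y$ is uniform and independent of $X'$, then $\Pr[Z(y)\ge\Lambda N]\le\Lambda^{-2}$.*
2. *If $y$ is a $\rho$-correlated copy of a member of $X'$, then $\Pr[Z(y)\ge3\Lambda N]=1-o(1)$.*

**Proof of Theorem 1.1.** Let $k=\lceil M^{1/4}\rceil$, and split $X$ into $\lceil M/k\rceil$ groups of at most $k$ vectors. For each group, compute $S$ by Lemma 3.2, and insert a graph from Lemma 3.1 into a data structure with $\epsilon=1/N$.

For each $y\in Y$, update this graph to $G_{u(y),v(y)}$ and estimate $Z(y)$. If the estimate is at least $2\Lambda N$, compute the inner products of $y$ with all members of the group. At the end, output the pair with the largest inner product found.

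The operations do not depend on the answers, so the adversary is oblivious. We run $O(\log M)$ independent copies and take medians. Then all estimates are within $6N\le\Lambda N$ of the truth, with probability at least $1-1/M$.

By Lemma 3.2, the pair $(x^*,y^*)$ is examined with probability $1-o(1)$. By Hoeffding's inequality and $d\ge\log^2M$, with probability $1-o(1)$ it is the only pair whose inner product exceeds $\rho d/2$. This proves correctness.

Preparing one group takes $O(k^3)+N^{5+o(1)}=O(M)$ time. Each vector $y$ then costs
$$N^{2-\delta+o(1)}=k^{(1+\delta/4)(1-\delta/2)+o(1)}\le k^{1-\delta/4+o(1)}$$
time in that group's data structure. Computing inner products takes $O((k+M+M^2\Lambda^{-2})d)$ expected time in all. The total is $M^2k^{-\delta/4+o(1)}=M^{2-\delta/16+o(1)}$. ∎

We turn to memory. The lower bound rests on the fact that resistances reveal single edges at degree about $1/\epsilon$.

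**Lemma 3.3.** *Let $u$ and $v$ lie on opposite sides of a $D$-regular bipartite graph. Add $2D$ new vertices, each adjacent to all old vertices except $u$ and $v$. Then $1/R(u,v)\ge D/2+1/4$ if $uv$ is an edge, and $1/R(u,v)\le D/2$ otherwise.*

For the matching construction, the task is to estimate the energy of a vector $x$ that is revealed only at query time. Suppose we may keep about $g$ counters per vertex. There are two natural attempts.

- Hash the edges into $g$ buckets, and store a signed sum of the vectors $\chi_e$ in each. This gives relative error about $1/\sqrt g$.
- Hash each endpoint into $[g]$ separately. There are now $g^2$ buckets, and each vertex meets only $2g$ of them. If the energy is spread over many vertices, the error is about $1/g$. But the edges at one vertex occupy only $O(g)$ buckets, so a vertex that carries much of the energy brings the error back to $1/\sqrt g$.

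We use the second table to recover a random sample of edges, and then cancel the sampling error at each high-energy vertex $v$.

The energy at $v$ is a sum, over the neighbors $w$ of $v$, of a function $f(w)$ with $f(v)=0$. So it is $-(Lf)(v)$. We cannot store every row of $L$, but we can store the sum of the rows in each of $g$ random groups, both for $G$ and for the sample. Their difference gives the exact sampling error at $v$, plus noise of mean zero from the rest of its group. If we treat each scale of potential drops separately, then $f$ is a Lipschitz function of $x$, and the energy of $x$ controls this noise.

**Theorem 3.4.** *Let $U=n^{O(1)}$ and $1/n^{O(1)}\le\epsilon<1$. There is a randomized linear sketch of a simple graph that uses $O(n\epsilon^{-1}\log^5n)$ bits, including its random seeds, and has $\mathrm{polylog}(n)$ worst-case update time. For any fixed $x\in\mathbb Z^V$ with $\|x\|_\infty\le U$, it returns $(1\pm\epsilon)x^TLx$ with high probability, in polynomial time.*

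**Proof of Theorem 1.2.** *Part 1.* Let $D=\lfloor1/(5\epsilon)\rfloor$ and $q=2\lfloor n/(8D)\rfloor\ge2$. Choose permutations $\pi_{ij}$ of $[q]$, for $i,j\in[D]$. Take two copies of $[D]\times[q]$, and join $(i,z)$ on the left to $(j,\pi_{ij}(z))$ on the right. This graph is $D$-regular, and it leaves at least $2D$ of the $n$ vertices unused.

Insert the graph and save the memory state. From this state we can test any pair $uv$, by making the insertions of Lemma 3.3 and one query. The two cases are distinguished because $1+1/(2D)>(1+\epsilon)/(1-\epsilon)$.

If each test fails with probability at most $n^{-3}$, then the state and the random string determine all the permutations with probability at least $1/2$. Hence the state has at least $D^2\log(q!)-O(1)=\Omega(n\epsilon^{-1}\log(\epsilon n))$ bits.

For success probability $2/3$, split $[q]$ into pairs, and let each $\pi_{ij}$ either swap or fix each pair. The graph now encodes $D^2q/2=\Omega(n/\epsilon)$ arbitrary bits, and any one of them is read by a single test. The linear lower bound on the one-way communication complexity of indexing [KNR99] gives the claim.

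*Part 2.* Maintain the sketch of Lemma 2.1 with $\eta=\sqrt\epsilon/5$. Independently, maintain the sketch of Theorem 3.4 with accuracy $\epsilon/3$ and $U=2n^4$. Together they use $\tilde O(n/\epsilon)$ bits.

On a query $(s,t)$, recover a sparsifier $\tilde L$. It has the same components as $G$, so we may assume that $s$ and $t$ are connected. Put $\chi=\mathbf 1_s-\mathbf 1_t$ and $x^*=L^\dagger\chi$. Then $\|x^*\|_L^2=R(s,t)\in[1/n,n]$, and spectral approximation gives
$$\|\tilde L^\dagger\chi-x^*\|_L\le\frac{\eta}{1-\eta}\|x^*\|_L .$$

Shift $\tilde L^\dagger\chi$ on the component of $t$ so that it vanishes at $t$. Its entries then lie in $[0,2n]$. Round them to the nearest multiples of $n^{-3}$, and call the result $x$. The rounding error has energy at most $n^{-4}\le\eta^2R(s,t)$, so $\|x-x^*\|_L\le3\eta\|x^*\|_L$.

Let $\alpha$ be the angle between $x$ and $x^*$ in the inner product defined by $L$. Then $\sin\alpha\le3\eta$. Since $\chi^Tx=x^TLx^*$,
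$$\frac{(\chi^Tx)^2}{x^TLx}=R(s,t)\cos^2\alpha\in\left[1-\tfrac{9}{25}\epsilon,\,1\right]\cdot R(s,t).$$

The integer vector $n^3x$ is independent of the second sketch. So that sketch estimates the denominator within a factor $1\pm\epsilon/3$, and the resulting quotient is $(1\pm\epsilon)R(s,t)$. ∎

**Future directions.** We leave three questions open.

1. Is $m^{o(1)}/\epsilon$ time per operation achievable? We give no upper bound that matches Theorem 1.1.
2. Can the exponents in Theorem 1.1 be derived from a worst-case conjecture?
3. How much memory is needed for multigraphs whose parallel edges carry no labels? For spectral sparsification, this setting is known to be harder for a natural class of linear sketches [CKL22].

## 4 Properties of the Hard Instances

**Proof of Lemma 3.1.** Create vertices $s$ and $t$, row vertices $(i,\alpha)$, and column vertices $(j,\beta)$, for $i,j\in[N]$ and $\alpha,\beta\in\{\pm1\}$. For all $i,j,\alpha$, join the row vertex $(i,\alpha)$ to the column vertex $(j,\alpha S_{ij})$ by a new path of length $\ell=2N^2$. Every row or column vertex is an endpoint of exactly $N$ paths.

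Only the following $4N$ edges depend on $u$ and $v$. Attach the row vertex $(i,\alpha)$ to $s$ if $\alpha u_i=1$, and to $t$ otherwise. Attach the column vertex $(j,\beta)$ in the same way, according to $\beta v_j$.

Call a path *crossing* if its endpoints are attached to different terminals. This happens exactly when $u_iS_{ij}v_j=-1$. So the number of crossing paths is
$$c=N^2-u^TSv\le2N^2 .$$

Identifying each row and column vertex with its terminal gives $1/R(s,t)\le c/\ell$.

Conversely, if $c>0$, send $1/c$ units of flow along each crossing path. Suppose the row or column vertex $w$ is an endpoint of $c_w\le N$ crossing paths. Its attaching edge then carries $c_w/c$ units. Since $\sum_wc_w=2c$,
$$R(s,t)\le\frac{\ell}{c}+\sum_w\frac{c_w^2}{c^2}\le\frac{\ell+2N}{c}.$$

Thus $c-2N\le\ell/R(s,t)\le c$, which also holds when $c=0$. Replacing $R(s,t)$ by a $(1\pm1/N)$-approximation changes $\ell/R(s,t)$ by at most $2c/N\le4N$. ∎

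**Proof of Lemma 3.2.** Let $b=\lceil\log k\rceil$ and $B=\sqrt k\log k$. Let $r$ be the least even integer with
$$(\rho^2b)^{r/2}\ge10\Lambda B,$$
and put $N=b^{r/2}$. Then $r=O(\log k/\log\log k)$. It follows that $N^2=k^{1+\delta/4+o(1)}$, and that $rb\le d$ for large $k$.

Split the first $rb$ coordinates of a vector $y$ into blocks $y^1,\dots,y^r$ of length $b$. For $I\in[b]^r$, let $y_I=\prod_{l}y^l_{I_l}$. Let $u(y)$ be the tensor product of the first $r/2$ blocks, and $v(y)$ that of the remaining blocks. Viewing $I$ as a row index followed by a column index, we have $Z(y)=\sum_IS_Iy_I$.

Let $\mu_I$ be $B^{-1}\sum_{x\in X'}x_I$, truncated to $[-1,1]$. Draw the signs $S_I$ independently, with means $\mu_I$. This takes $O(kN^2r)=O(k^3)$ time.

*Part 1.* The monomials $y_I$ are orthonormal and independent of $S$. Hence $\mathbb E[Z(y)^2]=N^2$, and Markov's inequality applies.

*Part 2.* Let $y$ be correlated with $x^*\in X'$. By Hoeffding's inequality, some $\mu_I$ is truncated with probability at most $2N^2e^{-(\log k)^2/2}=o(1)$. Define
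$$K(x,y)=\sum_Ix_Iy_I=\prod_l\langle x^l,y^l\rangle .$$
When nothing is truncated,
$$Z(y)=\frac{K(x^*,y)}{B}+\sum_{x\ne x^*}\frac{K(x,y)}{B}+\sum_I(S_I-\mu_I)y_I .$$

Each of the last two sums has uncorrelated terms of mean zero. Their second moments are at most $kN^2/B^2\le N^2$ and $N^2$. So both have absolute value at most $\Lambda N$, with probability $1-o(1)$.

The variable $K(x^*,y)$ has mean $(\rho b)^r=\rho^rN^2$. Its second moment is at most $(\rho^2b^2+b)^r$, which is $(1+o(1))(\rho b)^{2r}$ because $r=o(b)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$K(x^*,y)\ge\rho^rN^2/2\ge5\Lambda BN .$$
Therefore $Z(y)\ge5\Lambda N-2\Lambda N$. ∎

**Proof of Lemma 3.3.** Let $z\in\{0,1\}$ indicate whether $uv$ is an edge. Identifying all vertices other than $u$ and $v$ gives $1/R(u,v)\le z+(D-z)/2$. This settles the case $z=0$.

Now let $z=1$. The case $D=1$ is immediate. For $D>1$, route a unit flow evenly from $u$ to its other $D-1$ neighbors, then to the new vertices, then to the other neighbors of $v$, and finally to $v$. The sum of squares of this flow is $\frac{2}{D-1}\left(1+\frac1{2D}\right)$. It avoids the edge $uv$, which acts in parallel with it. Hence
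$$\frac1{R(u,v)}\ge1+\frac{D-1}{2}\left(1-\frac1{2D}\right)\ge\frac D2+\frac14 .\qquad∎$$

## 5 Dynamic Energy Sketch

In this section we prove Theorem 3.4. We describe a sketch that succeeds with probability at least $3/4$. The theorem follows by taking the median of $O(\log n)$ independent copies.

Let $g=\Theta(\epsilon^{-1}\log n)$ be a power of two, with a sufficiently large implied constant. For the query vector $x$, write
$$\Delta_e=\chi_e^Tx,\qquad Q=\sum_{e\in E}\Delta_e^2,\qquad Q_v=\sum_{e\in E:\,v\in e}\Delta_e^2 .$$
At query time $\Delta_e$ is known for every pair $e$, whether or not $e$ is an edge. Note that $\sum_vQ_v=2Q$.

### 5.1 Stored Quantities

Choose a $t$-wise independent function $\pi$ from vertex pairs to $\{0,\dots,2^J-1\}$. Here $t$ is even, and $t,J=\Theta(\log n)$ are sufficiently large. For $0\le j\le J$, let
$$E_j=\{e\in E:\pi(e)<2^{J-j}\}.$$
This is a sample of the edges at rate $2^{-j}$. Let $L_j$ be its Laplacian, so that $L_0=L$.

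We store three collections of vectors in $\mathbb Z^V$. All hash and sign functions are chosen independently of one another.

> **(A) Coarse energies.** Choose $O(\log n)$ pairwise independent maps $V\to[g]$. For each map and each of its $g$ classes, let $F$ be the set of edges that touch the class. Store $\sum_{e\in F}\sigma(e)\chi_e$ for $O(\log n)$ sign functions $\sigma$, as in Lemma 2.2. Do the same for $F=E$.
>
> **(B) Recovery tables.** For each level $j$, repeat the following $O(\log n)$ times. Choose pairwise independent maps $h_1,h_2:V\to[g]$ and pairwise independent signs $\sigma$. The pair $\{i,w\}$ with $i<w$ belongs to bucket $(h_1(i),h_2(w))$. For each bucket, store the sum of $\sigma(e)\chi_e$ over the edges $e\in E_j$ in it.
>
> **(C) Grouped rows.** Choose one $3$-wise independent map $h:V\to[g]$. Store $L_j\mathbf 1_{h^{-1}(a)}$ for all levels $j$ and all $a\in[g]$.

In a table of type (B), the coordinate of a given vertex can be nonzero in at most $2g$ buckets, which are determined by the hash functions. So the table needs only $2ng$ counters.

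In total there are $O(ng\log^2n)$ counters, each of absolute value at most $n$. The seeds take $\mathrm{polylog}(n)$ bits. Every counter is linear in the indicator vector of $E$, and an update changes $\mathrm{polylog}(n)$ of them. Over $O(\log n)$ copies, this gives the claimed space and update time.

### 5.2 Sampling Rates

**Lemma 5.1.** *From (A) we can compute numbers $\hat Q$ and $a_v$, for $v\in V$, such that with high probability*
$$Q\le\hat Q\le2Q\qquad\text{and}\qquad Q_v+Q/g\le a_v\le2Q_v+10Q/g .$$

*Proof.* Take inner products of the stored vectors with $x$. By Lemma 2.2, this overestimates the energy of each set $F$ by a factor of at most two. The case $F=E$ gives $\hat Q$.

The edges touching the class of $v$ have energy at least $Q_v$. The expected excess is at most $2Q/g$, so the excess is at most $4Q/g$ with probability at least $1/2$. Hence the least estimate over all the maps lies in $[Q_v,\,2Q_v+8Q/g]$ with high probability. Add $\hat Q/g$ to it to get $a_v$. ∎

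From now on we fix the randomness of (A) and assume these bounds. If $\hat Q=0$, we return zero.

Order the vertices by $a_v$, breaking ties by index. The *owner* $o(e)$ of a pair $e$ is its larger endpoint in this order. The *heavy* vertices are
$$H=\{v:a_v>14\hat Q/g\}.$$
A heavy vertex has $Q_v>2Q/g$, and therefore $a_v\le7Q_v$. It follows that
$$|H|\le g,\qquad\sum_{v\in H}a_v\le14Q,\qquad a_v\le28Q/g\ \text{ for }v\notin H. \tag{1}$$

Next we split the potential drops into scales. Let $\lambda$ range over the powers of two from $1$ to $2^{\lceil\log2U\rceil}$. Let $\psi_\lambda(z)$ equal $1$ at $|z|=\lambda$, vanish for $|z|\le\lambda/2$ and for $|z|\ge2\lambda$, and be linear in $|z|$ on the two intervals between. Put $\varphi_\lambda(z)=z^2\psi_\lambda(z)$.

For integers $|z|\le2U$ we have $\sum_\lambda\varphi_\lambda(z)=z^2$. Moreover,
$$\varphi_\lambda(z)\le\min(z^2,4\lambda^2),\qquad\varphi_\lambda\text{ is }8\lambda\text{-Lipschitz}. \tag{2}$$

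It is therefore enough to estimate $\sum_{e\in E}\varphi_\lambda(\Delta_e)$ for each scale. Fix $\lambda$, write $\varphi=\varphi_\lambda$, and let $\theta=1/1000$.

Let $p_v=2^{-j_v}$ be the largest power of two that is at most $1$ and satisfies
$$p_va_v\le\theta g\lambda^2. \tag{3}$$
Since $a_v\le n^{O(1)}$, we have $j_v\le J$. By maximality,
$$\frac1{p_v}-1\le\frac{2a_v}{\theta g\lambda^2},\qquad\text{and if }p_v<1\text{ then }\lambda^2<\frac{a_v}{\theta g}. \tag{4}$$

### 5.3 Recovering the Sample

We sample each pair at the rate of its owner. The tables (B) reveal the part of this sample that matters at scale $\lambda$.

**Lemma 5.2.** *With high probability we can decide, for every pair $e$ with $\varphi(\Delta_e)\ne0$, whether $e\in E_{j_{o(e)}}$.*

*Proof.* Let $e=\{v,w\}$ have owner $v$, and put $j=j_v$. Give each edge $e'\in E_j$ the weight $\min(1,\Delta_{e'}^2/\lambda^2)$. Let $T$ be the total weight, and let $T_v$ and $T_w$ be the weights incident to $v$ and to $w$.

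Lemma 5.1 and the choice of owner give $Q_v,Q_w\le a_v$ and $Q\le ga_v$. By (3), the means of $T_v$ and $T_w$ are at most $\theta g$, and the mean of $T$ is at most $\theta g^2$. We may assume $\theta g\ge8t$. Then Lemma 2.3 gives, with high probability,
$$T_v,T_w\le2\theta g,\qquad T\le2\theta g^2 .$$
Fix such a $\pi$.

In one table of level $j$, take the inner product of the bucket of $e$ with $x$, and multiply by $\sigma(e)$. The result is $\mathbf 1[e\in E_j]\,\Delta_e$, plus noise from the other edges in the bucket.

An edge that shares an endpoint with $e$ falls in this bucket with probability at most $1/g$. Any other edge does so with probability $1/g^2$. So the expected weight of the other edges in the bucket is at most
$$\frac{T_v+T_w}{g}+\frac T{g^2}\le6\theta .$$

Apply a union bound to the edges with $|\Delta_{e'}|\ge\lambda$, and Chebyshev's inequality to the signed sum of the rest. The noise has absolute value at least $\lambda/4$ with probability at most $16\cdot6\theta<1/10$.

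Since $|\Delta_e|>\lambda/2$, rounding to the nearer of $0$ and $\Delta_e$ decides membership with probability at least $9/10$. Take the majority over the tables, and a union bound over the pairs. ∎

### 5.4 The Estimator and Its Variance

For a heavy vertex $v$, define $f_v\in\mathbb R^V$ by $f_v(w)=\varphi(x_w-x_v)$, and let $A_v=h^{-1}(h(v))$ be its group. The estimator for scale $\lambda$ is
$$Z_\lambda=\sum_{e\in E}\frac{\mathbf 1[e\in E_{j_{o(e)}}]}{p_{o(e)}}\,\varphi(\Delta_e)\;-\;\sum_{v\in H}f_v^T\left(L-\frac{1}{p_v}L_{j_v}\right)\mathbf 1_{A_v}. \tag{5}$$

Lemma 5.2 evaluates the first sum with high probability, and (C) evaluates the second exactly. Both steps take polynomial time. We analyze the random variable (5) itself, without conditioning on successful recovery.

**Lemma 5.3.** $\displaystyle\ \mathbb E\Big[\Big(Z_\lambda-\sum_{e\in E}\varphi(\Delta_e)\Big)^2\Big]=O(Q^2/g^2)$.

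*Proof.* For an edge $e$ and a vertex $v$, let
$$\xi^v_e=1-\mathbf 1[e\in E_{j_v}]/p_v .$$
This variable depends only on $\pi(e)$. It has mean zero and second moment $1/p_v-1$. In this notation, (5) reads
$$Z_\lambda-\sum_{e\in E}\varphi(\Delta_e)=-\sum_{e\in E}\xi_e^{o(e)}\varphi(\Delta_e)+\sum_{v\in H}\sum_{i\in A_v}\sum_{w:\,iw\in E}\xi^v_{iw}\big(f_v(w)-f_v(i)\big).$$

Since $f_v(v)=0$, the terms with $i=v$ add up to $\sum_{e\ni v}\xi^v_e\varphi(\Delta_e)$. They cancel the sampling error on every edge that $v$ owns. Each remaining edge at $v$ has a larger other endpoint, which is therefore heavy too.

Write $\bar o(e)$ for the endpoint of $e$ that is not its owner. The error is then $X_1+X_2+X_3$, where
$$X_1=-\sum_{e\in E:\,o(e)\notin H}\xi_e^{o(e)}\varphi(\Delta_e),\qquad X_2=\sum_{e\in E:\,e\subseteq H}\xi_e^{\bar o(e)}\varphi(\Delta_e),$$
$$X_3=\sum_{\{i,w\}\in E}(Y_{i,w}+Y_{w,i}),\qquad Y_{i,w}=\sum_{v\in H\setminus\{i\}}\mathbf 1[h(v)=h(i)]\;\xi^v_{iw}\big(f_v(w)-f_v(i)\big).$$

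Given $h$, each of $X_1,X_2,X_3$ is a sum over edges of pairwise independent terms of mean zero. So within each sum, the second moments add.

*Edges with a light owner.* By (2), $\varphi(\Delta_e)^2\le4\lambda^2\Delta_e^2$. Using (4) and then (1),
$$\mathbb E[X_1^2]\le\sum_{e:\,o(e)\notin H}4\lambda^2\Delta_e^2\cdot\frac{2a_{o(e)}}{\theta g\lambda^2}\le\frac{8Q}{\theta g}\cdot\frac{28Q}{g}.$$

*Edges between heavy vertices.* Let $e=\{v,w\}$ have owner $w$, so that $a_v\le a_w$. Its term in $X_2$ vanishes if $p_v=1$. Otherwise, by (2) and both parts of (4), its second moment is at most
$$16\lambda^4\cdot\frac{2a_v}{\theta g\lambda^2}\le\frac{32a_v^2}{\theta^2g^2}\le\frac{32a_va_w}{\theta^2g^2}.$$
The graph is simple, so each pair occurs at most once. By (1),
$$\mathbb E[X_2^2]\le\frac{32(14Q)^2}{\theta^2g^2}.$$

*Noise from the groups.* Fix an edge $e=\{i,w\}$, and put $c_v=\xi^v_e\,(f_v(w)-f_v(i))$. Since $h$ is $3$-wise independent and $|H|\le g$,
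$$\mathbb E_h[Y_{i,w}^2]\le\frac1g\sum_{v\in H}c_v^2+\frac1{g^2}\Big(\sum_{v\in H}|c_v|\Big)^2\le\frac2g\sum_{v\in H}c_v^2 .$$
The Lipschitz bound in (2) gives $|f_v(w)-f_v(i)|\le8\lambda|\Delta_e|$. With (4), this yields
$$\mathbb E[c_v^2]\le\frac{128\,a_v\Delta_e^2}{\theta g}.$$
By (1), $\mathbb E[Y_{i,w}^2]=O(Q\Delta_e^2/g^2)$, and the same bound holds for $Y_{w,i}$. Summing over the edges gives $\mathbb E[X_3^2]=O(Q^2/g^2)$. ∎

**Proof of Theorem 3.4.** We return $\sum_\lambda Z_\lambda$. There are $O(\log n)$ scales, so Lemma 5.3 and Minkowski's inequality give
$$\mathbb E\Big[\Big(\sum_\lambda Z_\lambda-Q\Big)^2\Big]^{1/2}=O\!\left(\frac{Q\log n}{g}\right)\le\frac{\epsilon Q}{4}.$$
By Markov's inequality, the error exceeds $\epsilon Q$ with probability at most $1/16$. Lemmas 5.1 and 5.2 fail with polynomially small probability. Thus one copy succeeds with probability at least $3/4$, as required. ∎

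## 6 Minimum Cuts in Dynamic Streams

The same sketch extends the space bound of [DGLLNSW25] for minimum cut to streams with deletions, on simple graphs.

**Theorem 6.1.** *Let $1/n\le\epsilon<1$. In one pass over edge insertions and deletions in a simple unweighted graph, the value of the minimum cut can be approximated within a factor $1\pm\epsilon$, with high probability, from a sketch of $\tilde O(n/\epsilon)$ bits.*

*Proof.* Maintain the sketch of Lemma 2.1 with $\eta=1/5$, and an independent sketch from Theorem 3.4 with $U=1$. At the end of the stream, recover the sparsifier. If it is disconnected, return zero.

Otherwise, consider the cuts of the sparsifier whose values are at most $3/2$ times its minimum. There are $O(n^3)$ of them [KS96], and they include every minimum cut of $G$. They are independent of the second sketch.

The value of a cut is the energy of its indicator vector. By a union bound, the second sketch estimates all these cuts within a factor $1\pm\epsilon$. Return the least estimate. ∎
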